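# Optimal Indirect Supervision for Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how best to learn a discrete graphical model when each example passes through an $\alpha$-locally private or $b$-bit channel. The model is unconditional, has untied parameters, and has cliques of size at most $t$. Its graph, its number of labels and the budget are arbitrary. It suffices to draw a random region of the graph, report a randomized or hashed copy of its labels, and average linear moments. Once the sample size $n$ exceeds an explicit covering number $\kappa$, every protocol, even a fully interactive one, is matched by such a mechanism on all cliques at once, up to a factor $C^t$ in worst-case squared error. The minimax risk for the sufficient statistics is $\kappa/n$ up to this factor. For hierarchical models with bounded interactions and polynomially larger $n$, the minimax KL risk also has order $\kappa/n$. The main tool is a level-$k$ inequality for arbitrary weighted hypergraphs.

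## 1. Introduction

Consider a population in which each individual holds a labeling of the variables of a graphical model, and a learner who may see only a little of each labeling. The restriction may come from privacy, or from the cost of asking an annotator for a long answer. Raghunathan et al. (2016) treated both cases as *indirect supervision*. Their estimator averages an unbiased estimate of the sufficient statistics and then solves a convex program. They proposed two privacy mechanisms and left open the design of optimal mechanisms for structured models.

Optimal rates are known at two extremes: a single categorical variable (Ye and Barg, 2018) and independent variables (Duchi and Rogers, 2019; Acharya et al., 2023). A graphical model is different because its cliques share variables. The labels of $r$ variables determine about $r^2/2$ edge features in a dense part of the graph, but fewer than $r$ in a tree. Moreover, a message need not consist of labels. It could contain counts, weighted votes or codewords, chosen in response to earlier messages.

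In this paper, we show that this freedom is worth only a constant factor in minimax risk, for unconditional models with untied parameters and bounded clique size. Up to that factor, the best private message and the best short annotation have the same form: a report on one random region of the graph.

We define these *region mechanisms* in Section 3. In Section 4, we show that at the uniform distribution, the information any channel carries about each clique is dominated by that of a random region. Section 5 turns this into matching minimax bounds for sufficient statistics and, under bounded interactions, for KL divergence, each above an explicit sample size. In Section 6, we evaluate the rate for pairwise models, where it is controlled by small dense subgraphs.

## 2. Setup

**Notation.** Let $\mathcal Y=\mathbb Z_K^L$, with $L$ variables and $K\ge2$ labels. We write $y[R]$ for the labels in $R\subseteq[L]$. For functions, $\langle f,g\rangle$, $\|f\|$ and $\|f\|_s$ refer to the uniform distribution. A *density* is a nonnegative function with uniform mean one. For vectors, $|\cdot|$ is the Euclidean norm. The letter $C$ denotes an absolute constant that may change between occurrences.

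**Model.** Let $\mathcal C$ be a nonempty family of nonempty subsets of $[L]$, called cliques, each of size at most $t$. The functions
$$\phi_a(y)=\cos(2\pi a^\top y/K)+\sin(2\pi a^\top y/K),\qquad a\in\mathbb Z_K^L,$$
form an orthonormal basis and satisfy $|\phi_a|\le\sqrt2$. Those with $\operatorname{supp}a=c$ span the space $H_c$ of functions of $y[c]$ that have mean zero in each variable of $c$. Its dimension is $d_c=(K-1)^{|c|}$. We write $g_c$ for the projection of $g$ onto $H_c$.

The features are the $d=\sum_{c\in\mathcal C}d_c$ functions $\phi_a$ with $\operatorname{supp}a\in\mathcal C$, and the model is
$$p_\theta(y)=\exp\{Q_\theta(y)-A(\theta)\},\qquad Q_\theta=\theta^\top\phi .$$
We call $\mathcal C$ *hierarchical* if it is closed under taking nonempty subsets. The model then consists of all positive distributions that factor over $\mathcal C$.

The examples $y^{(1)},\dots,y^{(n)}$ are drawn independently from a distribution $p$, which need not belong to the model. The sufficient statistics are $\mu=\mathbb E_p[\phi(y)]$, and $\mu_c\in\mathbb R^{d_c}$ is the block for clique $c$.

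**Supervision under a budget.** Let $S(o\mid y)$ be a channel with finitely many outputs. When $y$ is uniform, let $q$ be the law of $o$, and let $g_o=S(o\mid\cdot)/q(o)$ be the posterior density. We say that $S$ has *budget* $B>0$ if
$$\sum_o q(o)\|g_o-1\|^2\le B. \tag{1}$$
This covers both kinds of supervision.

- If $S$ is $\alpha$-differentially private, meaning $S(o\mid y)\le e^\alpha S(o\mid y')$ for all $o,y,y'$, then $e^{-\alpha}\le g_o\le e^\alpha$. Hence (1) holds with $B=(e^\alpha-1)(1-e^{-\alpha})$.
- If $S$ has at most $2^b$ outputs, then (1) holds with $B=2^b-1$, because $q(o)\|g_o\|^2\le1$ for each $o$.

We use these values of $B$ for the two settings throughout.

**Protocols.** Individuals may speak many times. The public transcript $z$, which includes any public coins, determines who speaks next. We assume finitely many transcripts, so that
$$\mathbb P(z\mid y^{(1)},\dots,y^{(n)})=\prod_i P_i(z,y^{(i)}) \tag{2}$$
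for some nonnegative functions $P_i$. A protocol has budget $B$ if the channel $y^{(i)}\mapsto z$ has budget $B$ for every $i$ and all values of the other examples. It is $\alpha$-private if all these channels are.

In a $b$-bit protocol, each individual writes at most $b$ bits in total. Fixing the public coins and everyone else's data and coins leaves at most $2^b$ transcripts. By Jensen's inequality, such a protocol has budget $2^b-1$.

**Our approach: random regions.** A *design* $D$ is a distribution over regions $R\subseteq[L]$. Define the efficiency of a region and the coverage of a clique by
$$\eta(R)=\min\{1,\,B/K^{|R|}\},\qquad \rho_D(c)=\mathbb E_{R\sim D}\big[\mathbb I[c\subseteq R]\,\eta(R)\big].$$
The minimax rate will be governed by the covering number
$$\kappa=\min_D\sum_{c\in\mathcal C}\frac{d_c}{\rho_D(c)}. \tag{3}$$

## 3. Region mechanisms

Fix a design that gives every clique positive coverage. Each individual publicly draws $R\sim D$ and reports on $y[R]$. From the report, we form an unbiased estimate $\tilde\phi_a$ of each feature $\phi_a(y)$ supported in $R$.

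We use randomized response on $M$ symbols (Warner, 1965). It keeps its input with probability $\epsilon$ and otherwise outputs a uniform symbol. With $\epsilon=(e^\alpha-1)/(e^\alpha-1+M)$, it is $\alpha$-private. In the $b$-bit setting we take $\epsilon=1$.

### 3.1 Small regions

If $K^{|R|}\le B$, apply randomized response to $y[R]$ to obtain $o$, and set $\tilde\phi_a=\phi_a(o)/\epsilon$. In the $b$-bit setting the message fits because $B<2^b$. In the private setting $B\le e^\alpha-1$, so $\epsilon\ge1/2$. Thus $\mathbb E[\tilde\phi_a^2\mid y,R]\le8$.

### 3.2 Large regions

If $K^{|R|}>B$, we use local hashing (Wang et al., 2017). Let $M=\lceil e^\alpha\rceil$ or $M=2^b$, according to the setting. Publicly draw a uniformly random function $h:\mathbb Z_K^R\to[M]$, and apply randomized response to $h(y[R])$ to obtain $o$. Set
$$\tilde\phi_a=\sum_{v\in\mathbb Z_K^R}\phi_a(v)\,\frac{\mathbb I[h(v)=o]-1/M}{\epsilon(1-1/M)}.$$
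The term $v=y[R]$ has mean $\phi_a(y)$. Given $o$ and $h(y[R])$, the other terms are independent and centered. Since $\sum_v\phi_a(v)^2=K^{|R|}$,
$$\mathbb E[\tilde\phi_a^2\mid y,R]\le\frac2\epsilon+\frac{K^{|R|}}{\epsilon^2(M-1)}.$$
For $b$ bits, this is at most $3/\eta(R)$.

For privacy, $\epsilon\ge(1-e^{-\alpha})/2$ and $M-1\ge e^\alpha/2$, so the second term is at most $8/\eta(R)$. The first is at most $4/(1-e^{-\alpha})$. This is below $7$ when $\alpha\ge1$ and below $7/B$ when $\alpha\le1$. The total is at most $15/\eta(R)$.

**Estimation.** For $\operatorname{supp}a=c$, define the observation function
$$\beta_a=\mathbb I[c\subseteq R]\,\frac{\eta(R)}{\rho_D(c)}\,\tilde\phi_a .$$
Then $\mathbb E[\beta_a\mid y]=\phi_a(y)$ and $\mathbb E[\beta_a^2\mid y]\le15/\rho_D(c)$. Let $\hat\mu^D$ be the sample average of $\beta$. We have proved the following.

**Proposition 1 (Risk of region mechanisms).** *The region mechanism is non-interactive, and is $\alpha$-private or uses $b$ bits, respectively. For every $p$, every $n$ and every feature with $\operatorname{supp}a=c$,*
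$$\mathbb E(\hat\mu^D_a-\mu_a)^2\le\frac{15}{n\rho_D(c)}.$$

## 4. The geometry of limited supervision

At $\theta=0$, the Fisher information of a channel about $\theta_a$ is $\mathbb E\langle g_o,\phi_a\rangle^2$. Its average over the parameters of clique $c$ is $\mathbb E\|(g_o)_c\|^2/d_c$. We now bound all of these averages by the coverages of one design.

**Theorem 1 (Domination by regions).** *Let $g$ be a random density on $\mathcal Y$ with $\mathbb E\|g-1\|^2\le B$. There is a design $D$ such that*
$$\frac{\mathbb E\|g_c\|^2}{d_c}\le2000^t\,\rho_D(c)\qquad\text{for all }c\subseteq[L]\text{ with }1\le|c|\le t.$$

The constant does not depend on $L$, $K$ or $B$. The channel may read every variable, so the proof has to find the regions. For binary labels, it draws them from the Fourier spectra of powers of a polynomial. A second step reduces $K$ labels to two.

For weights $w_c\ge0$ on sets of a fixed size $j$, write
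$$W(s)=\max_{|R|\le s}\sum_{c\subseteq R}w_c .$$
Let $r$ be an integer with $j\le r\le s$. If $r\le|R|\le s$, a uniform $r$-subset of $R$ contains a given $j$-subset with probability at least $r(r-1)\cdots(r-j+1)/s^j\ge(r/es)^j$. Therefore
$$W(s)\le(es/r)^j\,W(r). \tag{4}$$

### 4.1 Binary labels

On $\{\pm1\}^L$, let $\chi_c(x)=\prod_{i\in c}x_i$ and $\hat G(c)=\langle G,\chi_c\rangle$.

**Lemma 1 (Weighted level inequality).** *Let $G$ be a density on $\{\pm1\}^L$, and let $m=\log\|G\|^2$. For $j\ge1$,*
$$\sum_{|c|=j}w_c\hat G(c)^2\le(2e)^j\,W(2m+2j).$$

*Proof.* Call the left side $X$, and assume $X>0$. Put $Q=\sum_cw_c\hat G(c)\chi_c$, so that $X=\langle G,Q\rangle$. Let $k=\lfloor m/j\rfloor+1$, so that $m<jk\le m+j$.

Take polynomials $f,f'$ of norm one and degree at most $jk$. Draw independent sets $T,T'$ with probabilities $\hat f(T)^2$ and $\hat f'(T')^2$. In the identity
$$\langle f',\chi_cf\rangle=\sum_{U}\hat f(U)\,\hat f'(U\triangle c),$$
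group the terms by $I=U\cap c$. Then $(U\triangle c)\cap c=c\setminus I$, and two applications of Cauchy–Schwarz give
$$\langle f',\chi_cf\rangle^2\le2^j\sum_{I\subseteq c}\mathbb P[T\cap c=I]\,\mathbb P[T'\cap c=c\setminus I]\le2^j\,\mathbb P[c\subseteq T\cup T'].$$
Since $|T\cup T'|\le2jk$,
$$\langle f',Qf\rangle^2\le X\sum_cw_c\langle f',\chi_cf\rangle^2\le2^jX\,W(2jk).$$

Apply this with $f=Q^{i-1}/\|Q^{i-1}\|$ and $f'=Q^i/\|Q^i\|$ for $i=1,\dots,k$. The left side is $\|Q^i\|^2/\|Q^{i-1}\|^2$. Multiplying these inequalities gives $\|Q^k\|^{2/k}\le2^jXW(2jk)$.

By Jensen's inequality and Cauchy–Schwarz,
$$X^2\le\langle G,|Q|^k\rangle^{2/k}\le e^{m/k}\|Q^k\|^{2/k}\le(2e)^jX\,W(2jk).$$
Divide by $X$. ∎

### 4.2 Many labels

A budget $B$ pays for only $\log_KB$ labels. To retain the factor $\log K$, we compress each label to one random bit and show that the budget shrinks accordingly.

**Lemma 2 (Reduction to bits).** *Let $g$ be a density on $\mathcal Y$, and let $\gamma=1/\log_2K$. There is a random density $G$ on $\{\pm1\}^L$ such that*
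$$\mathbb E\,\hat G(c)^2=(4K)^{-|c|}\|g_c\|^2\quad\text{for all }c,\qquad \mathbb E\|G\|^2\le\|g\|^{2\gamma}.$$

*Proof.* Draw independent uniform signs $\sigma_i(v)$ for $i\in[L]$ and $v\in\mathbb Z_K$. Let $h_i=(\sigma_i-\langle\sigma_i,1\rangle)/2$, which takes values in $[-1,1]$. Then
$$G(x)=\Big\langle g,\ \prod_i\big(1+x_ih_i(y[i])\big)\Big\rangle$$
is a density with $\hat G(c)=\langle g,\prod_{i\in c}h_i\rangle$. In any orthonormal basis of the mean-zero functions on $\mathbb Z_K$, the coefficients of $h_i$ are centered and uncorrelated, with variance $1/(4K)$. Independence across $i$ gives the first claim.

Summing over $c$ gives $\mathbb E\|G\|^2=\|N^{\otimes L}g\|^2$, where
$$Nf=\langle f,1\rangle+\frac{f-\langle f,1\rangle}{2\sqrt K}.$$
For $0\le x\le K$, Taylor's formula gives
$$x\log x-x+1\ge(x-1)^2\int_0^1\frac{1-u}{1+u(K-1)}\,du\ge(x-1)^2\frac{\log K}{2(K-1)}\ge\frac{(x-1)^2}{4K\gamma}.$$
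The middle step is Chebyshev's integral inequality for two decreasing functions.

Define $s\in(1,2]$ by $2(1-1/s)=\gamma$. For a density $f$ on $\mathbb Z_K$,
$$\|Nf\|^2=1+\frac{\|f-1\|^2}{4K}\le1+\gamma\langle f,\log f\rangle\le e^{\gamma\langle f,\log f\rangle}\le\|f\|_s^2,$$
where the last step is Jensen's inequality. By homogeneity, $\|Nf\|\le\|f\|_s$ for all $f\ge0$. Because $N$ preserves nonnegativity and $s\le2$, Minkowski's inequality extends this bound to $N^{\otimes L}$, one coordinate at a time. Finally, Hölder's inequality gives $\|g\|_s\le\|g\|_1^{1-\gamma}\|g\|^\gamma=\|g\|^\gamma$. ∎

### 4.3 Proof of Theorem 1

Write $J_c=\mathbb E\|g_c\|^2/d_c$. Fix nonnegative weights on the nonempty sets of size at most $t$, and let
$$\operatorname{val}(w)=\max_R\ \eta(R)\sum_{c\subseteq R}w_c=\max_D\sum_cw_c\rho_D(c).$$
We bound $\sum_{|c|=j}w_cJ_c$ for each $j\le t$.

First suppose $K^j>B$. Taking $R=c$ shows that $w_c\le K^j\operatorname{val}(w)/B$. Since $\sum_{|c|=j}\mathbb E\|g_c\|^2\le B$ and $d_c\ge(K/2)^j$, the sum is at most $2^j\operatorname{val}(w)$.

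Now suppose $K^j\le B$. Let $r=\lfloor\log_KB\rfloor\ge j$, so that $W(r)\le\operatorname{val}(w)$. Given $g$, draw $G$ from Lemma 2, and put $m=\log\|G\|^2$. Since $\gamma\le1$ and $1+B\le K^{r+2}$,
$$\mathbb E\,e^m\le(1+B)^\gamma\le2^{r+2}\le e^{3r}.$$
Thus $u=\max\{m-3r,0\}$ satisfies $\mathbb Ee^u\le2$. By (4),
$$W(2m+2j)\le W(8r+2u)\le(8e)^j\Big(1+\frac u{4r}\Big)^jW(r)\le(8e)^je^u\operatorname{val}(w).$$
Lemma 2 gives $J_c\le8^j\,\mathbb E\hat G(c)^2$, so Lemma 1 yields
$$\sum_{|c|=j}w_cJ_c\le2(128e^2)^j\operatorname{val}(w).$$

Summing over $j$ gives $\sum_cw_cJ_c\le2000^t\operatorname{val}(w)$. In other words, with $w$ ranging over probability vectors,
$$\max_w\min_D\sum_cw_c\big(J_c-2000^t\rho_D(c)\big)\le0 .$$
The minimax theorem supplies one $D$ that works for all $w$, and hence for all $c$. ∎

## 5. Minimax analysis

We now compare region mechanisms with arbitrary protocols and estimators.

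**Theorem 2 (Optimality of region mechanisms).** *Let $n\ge\kappa$. For every protocol with budget $B$ and every estimator $\hat\mu$, there is a design $D$ with positive coverages such that*
$$\sup_p\mathbb E|\hat\mu_c-\mu_c|^2\ge C^{-t}\frac{d_c}{n\rho_D(c)}\qquad\text{for every }c\in\mathcal C. \tag{5}$$
*Moreover, over all $\alpha$-private protocols, or over all $b$-bit protocols,*
$$C^{-t}\,\frac\kappa n\ \le\ \inf\ \sup_p\ \mathbb E|\hat\mu-\mu|^2\ \le\ 15\,\frac\kappa n . \tag{6}$$

Compare (5) with Proposition 1. However a protocol divides its accuracy among the cliques, one non-interactive region mechanism matches that division. Equation (6) determines the sample complexity at every sufficiently small target error.

The exponential dependence on $t$ in (6) is necessary for general $\mathcal C$. If $K=2$, $b=1$ and $\mathcal C$ consists of one set of size $t$, then $\kappa=2^t$, while sending the parity has risk at most $1/n$.

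*Proof.* The upper bound is Proposition 1. For the lower bounds, we construct one prior whose Bayes risks satisfy (5). Summing them then gives (6).

**The prior.** Fix a continuously differentiable $\psi$ with $\psi(x)=x$ on $[-1,1]$, $0\le\psi'\le1$ and $|\psi|\le2$. Let $f_\theta$ be the density proportional to $e^{\psi(Q_\theta)}$. Then $e^{-4}\le f_\theta\le e^4$, and
$$\partial_af_\theta=f_\theta\big(\psi'(Q_\theta)\phi_a-\langle f_\theta\psi'(Q_\theta),\phi_a\rangle\big).$$
Write $\mu_a(\theta)=\langle f_\theta,\phi_a\rangle$. Since $\|Q_\theta\|=|\theta|$, we have $\|f_\theta-1\|\le C|\theta|$ and $\|\psi'(Q_\theta)-1\|\le|\theta|$. The features are bounded, so $\partial_a\mu_a(\theta)=1+O(|\theta|)$ with an absolute constant. Fix an absolute $\epsilon_0\in(0,1/2]$ such that $\partial_a\mu_a\ge1/2$ whenever $|\theta|\le\epsilon_0$.

Let $D_0$ attain (3). Draw the $\theta_a$ independently, with density $s_a^{-1}\cos^2(\pi\theta_a/2s_a)$ on $[-s_a,s_a]$, where
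$$s_a^2=\frac{\epsilon_0^2}{n\rho_{D_0}(\operatorname{supp}a)},\qquad\sum_as_a^2=\epsilon_0^2\,\frac\kappa n\le\epsilon_0^2. \tag{7}$$

Let $\bar{\mathcal I}_a$ be the Fisher information of $z$ about $\theta_a$, averaged over the prior. The van Trees inequality (Gill and Levit, 1995) gives
$$\mathbb E(\hat\mu_a-\mu_a)^2\ge\frac{(\mathbb E\,\partial_a\mu_a)^2}{\bar{\mathcal I}_a+\pi^2/s_a^2}\ge\frac{1/4}{\bar{\mathcal I}_a+\pi^2/s_a^2}. \tag{8}$$

**Removing interaction.** Fix $\theta$, and let $\ell_i=\partial_a\log f_\theta(y^{(i)})$. The score of $z$ is $\sum_i\mathbb E[\ell_i\mid z]$. By (2), the examples are independent given $z$. For $i\ne j$, it follows that
$$\mathbb E\big[\mathbb E[\ell_i\mid z]\,\mathbb E[\ell_j\mid z]\big]=\mathbb E[\ell_i\ell_j]=0.$$
It also follows that $\mathbb E[\ell_i\mid z]$ is unchanged by conditioning on the other examples. Hence the Fisher information of $z$ is the sum over $i$ of the information of the channel $y^{(i)}\mapsto z$, averaged over the other examples.

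**One channel.** Each such channel has budget $B$. With $q$ and $g_z$ as in (1), its information about $\theta_a$ is
$$\sum_zq(z)\frac{\langle g_z,\partial_af_\theta\rangle^2}{\langle g_z,f_\theta\rangle}\le e^4\sum_zq(z)\langle F_z,\phi_a\rangle^2,$$
where $F_z=f_\theta\psi'(Q_\theta)\big(g_z-\langle g_z,f_\theta\rangle\big)$.

We have $F_z\ge-e^8$, $\langle F_z,1\rangle\le e^4$ and $\|F_z\|\le2e^8\|g_z-1\|$. Therefore
$$\tilde g=1+\frac{F_z-\langle F_z,1\rangle}{2e^8}$$
is a density with $\|\tilde g-1\|\le\|g_z-1\|$. It does not depend on $a$.

**Choosing the design.** Draw $\theta$ from the prior, $i$ uniformly, the other examples from $f_\theta$, and $z$ from the corresponding $q$. This makes $\tilde g$ a random density with
$$\mathbb E\|\tilde g-1\|^2\le B,\qquad\bar{\mathcal I}_a\le Cn\,\mathbb E\langle\tilde g,\phi_a\rangle^2.$$
Theorem 1 gives a design $D_1$ such that the average of $\bar{\mathcal I}_a$ over $\operatorname{supp}a=c$ is at most $C^tn\rho_{D_1}(c)$.

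Let $D=(D_0+D_1)/2$. By (7), the average of the denominators in (8) over the block $c$ is at most $C^tn\rho_D(c)$. Convexity of $x\mapsto1/x$ gives the Bayes version of (5). ∎

**Learning the model.** For $\lambda>0$, let
$$\Theta_\lambda=\Big\{\theta:\ \sum_{c\ni i}\|(Q_\theta)_c\|_\infty\le\lambda\ \text{ for all }i\Big\}.$$
This convex set bounds the total interaction at each variable. It allows unbounded degrees and does not require decay of correlations. With an optimal design $D_0$, the two-step estimator of Raghunathan et al. (2016) becomes
$$\hat\theta=\arg\max_{\theta\in\Theta_\lambda}\{\theta^\top\hat\mu^{D_0}-A(\theta)\}.$$

**Theorem 3 (KL risk).** *Let $\mathcal C$ be hierarchical. In the $\alpha$-private and $b$-bit settings, for every $p$ and $n$,*
$$\mathbb E\,\mathrm{KL}(p\|p_{\hat\theta})-\min_{\theta\in\Theta_\lambda}\mathrm{KL}(p\|p_\theta)\le C_{t,\lambda}\,\frac\kappa n,$$
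*where $C_{t,\lambda}$ depends only on $t$ and $\lambda$. If $n\ge d\kappa/\min\{\lambda,1\}^2$, then every protocol with budget $B$ and every estimated distribution $\hat p$ satisfy*
$$\sup_{\theta\in\Theta_\lambda}\mathbb E\,\mathrm{KL}(p_\theta\|\hat p)\ge C^{-t}\,\frac\kappa n .$$

The upper bound allows misspecification, while the lower bound already holds for well-specified models. In this range of $n$, neither marginal likelihood nor a different mechanism can improve the rate. See Appendix A for the proof.

**Detecting an interaction.** Replacing the sum in (3) by a maximum gives $\tau=\min_D\max_{c\in\mathcal C}1/\rho_D(c)$.

**Theorem 4 (Detection).** *Let $0<\delta\le1/3$. Consider testing the uniform distribution against all $p$ with $\max_a|\mu_a|\ge\delta$, with both error probabilities at most $1/3$. In the $\alpha$-private and $b$-bit settings, the optimal sample size lies between $C^{-t}\tau/\delta^2$ and $C\tau\log(2d)/\delta^2$.*

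*Proof.* For the upper bound, use a design attaining $\tau$. Each $\beta_a$ has variance at most $15\tau$. Median-of-means and a union bound estimate all $\mu_a$ to within $\delta/3$.

For the lower bound, let $\mathbb P_0$ and $\mathbb P_a$ be the laws of $z$ under the densities $1$ and $1+\delta\phi_a$. Under the null, let $g_i$ be the posterior density of $y^{(i)}$ given $z$. By (1) and (2), $\mathbb E_0\|g_i-1\|^2\le B$ and
$$\frac{\mathbb P_a(z)}{\mathbb P_0(z)}=\prod_i\big(1+\delta\langle g_i,\phi_a\rangle\big).$$
Use $\mathbb E_0\langle g_i,\phi_a\rangle=0$ and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. This gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\delta^2\sum_i\mathbb E_0\langle g_i,\phi_a\rangle^2.$$
Apply Theorem 1 to $g_i$ with $i$ uniform. Some clique has $\rho_D(c)\le1/\tau$, so some feature on that clique has divergence at most $2000^tn\delta^2/\tau$. By Pinsker's inequality, a successful test requires divergence at least $2/9$. ∎

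## 6. Examples

Consider a pairwise model on a graph with edge set $E$ and no isolated vertices. The cliques are the vertices and edges, so $d\asymp K^2|E|$. Let $\operatorname{dens}(r)$ be the largest number of edges spanned by at most $r$ vertices. All implicit constants in this section are absolute.

**Proposition 2 (Pairwise models).** *If $B\le K^2$, then $\kappa\asymp d^2/B$. If $B\ge K^2$ and $r=\lfloor\log_KB\rfloor$, then*
$$\kappa\gtrsim\frac{K^2|E|^2}{\operatorname{dens}(r)},$$
*with a matching upper bound for edge-transitive graphs and for planar graphs.*

*Proof.* A vertex has at least the coverage of any incident edge. The vertex terms in (3) therefore total at most twice the edge terms. With $\eta_s=\min\{1,B/K^s\}$, Cauchy–Schwarz gives
$$\sum_{c\in E}\frac1{\rho_D(c)}\ge\frac{|E|^2}{\max_{s\ge2}\eta_s\operatorname{dens}(s)}.$$

If $B\le K^2$, then $\eta_s\operatorname{dens}(s)\le(B/K^2)2^{2-s}s^2\lesssim B/K^2$. A uniformly random edge attains the resulting bound.

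If $B\ge K^2$, then for $s>r$ we have $\eta_s\le2^{r+1-s}$. Together with (4), this bounds the maximum by $C\operatorname{dens}(r)$.

For an edge-transitive graph, take the image of a densest set under a uniformly random automorphism. Every edge then has coverage $\operatorname{dens}(r)/|E|$. For a planar graph, $\operatorname{dens}(r)\le\min\{3r,|E|\}$, so it suffices to take the endpoints of $\min\{\lfloor r/2\rfloor,|E|\}$ uniformly random distinct edges. ∎

For binary labels and $2\le r\le L$, we have $r\asymp\alpha$ or $r\asymp b$. For $n\ge\kappa$, Theorem 2 gives these rates.

| Graph on $L$ vertices | Order of $\operatorname{dens}(r)$ | Minimax risk for $\mu$ |
|---|---|---|
| Chain, tree or planar grid | $r$ | $L^2/(nr)$ |
| Hypercube graph | $r\log r$ | $L^2\log^2L/(nr\log r)$ |
| Complete graph | $r^2$ | $L^4/(nr^2)$ |

For binary labels, the variance formula of Raghunathan et al. (2016) shows that their coordinate release mechanism has risk of order $d^2/(n\min\{\alpha^2,1\})$. It is thus rate-optimal for pairwise models when $\alpha\le1$. For larger $\alpha$, it loses a factor $\operatorname{dens}(r)$ on the graphs in the table.

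## 7. Related work and discussion

Minimax theory for local privacy was developed by Duchi et al. (2013). Ye and Barg (2018), Duchi and Rogers (2019) and Acharya et al. (2023) obtained sharp rates beyond the high-privacy regime for categorical and product models. Chua et al. (2026) treat convex optimization with private labels at all privacy levels. General descriptions of good mechanisms use factorization norms in the non-interactive, high-privacy regime (Edmonds et al., 2020), or optimization over extremal channels (Amorino and Gloter, 2025). Our contribution is an explicit rate for each clique structure, at every budget and against interactive protocols.

The mechanisms have familiar ingredients. Cormode et al. (2018) sample marginals or Fourier coefficients. The CALM method of Zhang et al. (2018) applies frequency oracles to selected sets of attributes, and is the closest precedent for region mechanisms. Theorem 2 shows that, with a suitable design, this kind of mechanism competes with every other kind. The use of Fisher information and van Trees for interactive protocols follows Barnes et al. (2020a,b). Dagan and Shamir (2018) study the detection of correlations under memory and communication constraints.

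With equal weights on all sets, Lemma 1 reduces to a form of the classical level-$k$ inequality, and its final step is the usual moment argument (O'Donnell, 2014). The closest result for restricted families that we know of relates the tails of Rademacher chaos to combinatorial dimension (Blei and Janson, 2004). We need arbitrary weights and a bound at each scale, with no growth assumption. Multiplication on low-degree polynomials also underlies Kikuchi matrices (Wein et al., 2019). The norm bound in Lemma 2 is a case of hypercontractivity on finite spaces (Wolff, 2007). The test functions in Appendix A adapt interaction screening (Vuffray et al., 2016).

Our optimality results are statistical and worst-case. The design problem (3) is convex, but it can have exponentially many variables, and evaluating $\operatorname{val}(w)$ is a weighted densest-subhypergraph problem. Computing $\hat\theta$ requires the same partition function as fully supervised maximum likelihood. We also do not treat tied parameters, for which one count can summarize many positions. It remains open which combination of counts and regions is optimal for each pattern of tying.

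## Appendix A. Details of the KL bounds

### A.1 Curvature of the model

When degrees are unbounded, $A$ need not be uniformly strongly convex. We therefore measure errors in a norm that counts each feature once for every clique containing it:
$$|\Delta|_{\mathcal C}^2=\sum_{c\in\mathcal C}\ \sum_{a:\ \emptyset\ne\operatorname{supp}a\subseteq c}\Delta_a^2 .$$

**Lemma 3.** *If $\mathcal C$ is hierarchical and $\theta\in\Theta_\lambda$, then for all $v,\Delta\in\mathbb R^d$,*
$$(v^\top\Delta)^2\le C_{t,\lambda}\operatorname{Var}_\theta(Q_v)\,|\Delta|_{\mathcal C}^2 .$$

*Proof.* For $c\in\mathcal C$, let $U_c$ be the sum of the components $(Q_\theta)_{c'}$ with $c'\cap c\ne\emptyset$. Their sup norms total at most $t\lambda$.

The distribution $p^c\propto p_\theta e^{-U_c}$ also has its parameter in $\Theta_\lambda$. Under it, $y[c]$ is uniform and independent of the other variables. Moreover, under any parameter in $\Theta_\lambda$, the marginal density of at most $t$ variables is bounded by $e^{2t\lambda}$, as one sees by conditioning on the rest.

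Let $\Lambda_cF$ be the projection of $\mathbb E_{p^c}[F\mid y[c]]$ onto $H_c$. The preceding facts imply:

1. $\Lambda_cF=0$ if $F$ does not depend on some variable of $c$.
2. $\Lambda_cF=F$ for $F\in H_c$.
3. $\|\Lambda_cF\|\le e^{t\lambda}\|F\|$ if $F$ depends on at most $t$ variables.

**A decomposition.** For $f\in H_c$, define recursively
$$\Pi_cf=f-\sum_{\emptyset\ne c'\subsetneq c}\Pi_{c'}\Lambda_{c'}f .$$
By induction, $\Pi_cf$ is a mean-zero function of $y[c]$ with norm at most $C_{t,\lambda}\|f\|$. Also, $\Lambda_{c'}\Pi_cf$ equals $f$ when $c'=c$ and vanishes otherwise.

Set $f_c=\Lambda_cQ_v$ and $X=\sum_c\|f_c\|^2$. The function $Q_v-\sum_c\Pi_cf_c$ lies in $\bigoplus_{c\in\mathcal C}H_c$ and is annihilated by every $\Lambda_c$. It must be zero: otherwise, for a maximal $c$ with a nonzero component, $\Lambda_c$ would return that component. Hence
$$(v^\top\Delta)^2=\Big(\sum_c\langle\Pi_cf_c,Q_\Delta\rangle\Big)^2\le C_{t,\lambda}X\,|\Delta|_{\mathcal C}^2. \tag{9}$$

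**Test functions.** Define
$$\xi_c=f_c\,\frac{p^c}{p_\theta}=\frac{f_c\,e^{-U_c}}{\mathbb E_\theta e^{-U_c}}.$$
For every $F$, we have $\mathbb E_\theta[\xi_cF]=\langle f_c,\Lambda_cF\rangle$. Thus $\xi=\sum_c\xi_c$ has mean zero and $\operatorname{Cov}_\theta(\xi,Q_v)=X$.

Expand $e^{-U_c}$ in its power series, and expand each power into products of components of $Q_\theta$. The terms of order $k$ have sup norms totaling at most $(t\lambda)^k/k!$. For each such term $F$, the product $f_cF$ depends on at most $t(k+1)$ variables.

By property 1, $\mathbb E_\theta[\xi_{c'}f_cF]$ is nonzero for at most $2^{t(k+1)}$ cliques $c'$. For these, Cauchy–Schwarz under $p^{c'}$ bounds its absolute value by $e^{t\lambda}\|F\|_\infty\|f_c\|\|f_{c'}\|$. Since $\mathbb E_\theta e^{-U_c}\ge e^{-t\lambda}$,
$$|\mathbb E_\theta[\xi_c\xi_{c'}]|\le\Gamma_{cc'}\|f_c\|\|f_{c'}\|,\qquad\sum_{c'}\Gamma_{cc'}\le2^t\exp(2t\lambda+2^tt\lambda),$$
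for a nonnegative matrix $\Gamma$.

Replacing $\Gamma_{cc'}$ by $\min\{\Gamma_{cc'},\Gamma_{c'c}\}$ makes it symmetric. Its operator norm is then at most its largest row sum, so $\mathbb E_\theta\xi^2\le C_{t,\lambda}X$. Cauchy–Schwarz gives $X^2\le C_{t,\lambda}X\operatorname{Var}_\theta(Q_v)$. Combine this with (9). ∎

### A.2 Proof of Theorem 3

**Upper bound.** Let $\theta^*$ maximize $\theta^\top\mu-A(\theta)$ over $\Theta_\lambda$. Put $v=\hat\theta-\theta^*$ and $\Delta=\hat\mu^{D_0}-\mu$. By the definition of $\hat\theta$, the excess KL divergence is at most $v^\top\Delta$.

The first-order conditions at $\hat\theta$ and $\theta^*$ give
$$\int_0^1\operatorname{Var}_{\theta^*+sv}(Q_v)\,ds=v^\top\big(\nabla A(\hat\theta)-\nabla A(\theta^*)\big)\le v^\top\Delta .$$
Integrating Lemma 3 along this segment shows that $v^\top\Delta\le C_{t,\lambda}|\Delta|_{\mathcal C}^2$.

Coverage can only increase on passing to a subset. Proposition 1 therefore gives
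$$\mathbb E|\Delta|_{\mathcal C}^2\le\frac{15}n\sum_{c\in\mathcal C}\frac{K^{|c|}}{\rho_{D_0}(c)}\le15\cdot2^t\,\frac\kappa n .$$

**Lower bound.** Use the prior (7). On its support,
$$\sqrt2\sum_a|\theta_a|\le\epsilon_0\sqrt{2d\kappa/n}\le\min\{\lambda,1\}.$$
Hence $\theta\in\Theta_\lambda$ and $|Q_\theta|\le1$, so $f_\theta$ is exactly the density of $p_\theta$.

Let $\mathsf H^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. Given $\hat p$, let $\tilde\theta$ minimize $\mathsf H(\hat p,p_{\theta'})$ over $\theta'$ in the support of the prior. Bessel's inequality, the bound $f_\theta\le e^4$ and the triangle inequality give
$$|\mu(\tilde\theta)-\mu(\theta)|^2\le\|f_{\tilde\theta}-f_\theta\|^2\le4e^4\mathsf H^2(p_{\tilde\theta},p_\theta)\le16e^4\mathsf H^2(\hat p,p_\theta)\le16e^4\,\mathrm{KL}(p_\theta\|\hat p).$$
The proof of Theorem 2 shows that the left side has Bayes expectation at least $C^{-t}\kappa/n$. ∎
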